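# Regret with Well-Structured Preconditioners: A Proof from One Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Wang, Reddi, Kumar and Li proved a single regret bound for adaptive methods whose preconditioners range over the positive semidefinite part of a matrix algebra. The class includes AdaGrad-Norm, diagonal and full-matrix AdaGrad, and one-sided Shampoo. We give a self-contained proof of about one page. The optimality condition for the preconditioner is an identity that is linear in a test matrix, and three choices of that matrix give the three estimates needed. In particular, monotonicity of the preconditioners and the bound on the gradient terms are two cases of the same inequality. The proof needs no closed form for the preconditioner, no cone duality, no Löwner–Heinz theorem and no be-the-leader lemma. It also gives a slightly stronger bound, in which the dimension does not appear explicitly.

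## 1 Introduction

Adaptive gradient methods multiply each gradient by a matrix learned from the gradients seen so far (Streeter and McMahan, 2010; Duchi et al., 2011). To save time and memory, this matrix is usually constrained to be scalar, diagonal or Kronecker-factored. Gupta et al. (2017) described such methods by one meta-algorithm, AdaReg, which takes the set $\mathcal H$ of allowed preconditioners as a parameter. The main theorem of Xie et al. (2025a, Theorem 3.4) states that, whenever $\mathcal H$ comes from a matrix algebra, the regret of AdaReg is at most

$$
\Big(\frac{D^2}{2\eta}+\eta\Big)\big(G+d\sqrt\epsilon\big).
$$

Here $D$ and $G$ measure the iterates and the gradients in norms determined by $\mathcal H$.

Their proof goes through a structure theory for the map that sends accumulated gradients to a preconditioner. The shortest earlier route that we know, due to Kovalev (2025), instead writes this map as the square root of an orthogonal projection. Both routes use one set of tools to show that the preconditioners increase, and another to bound the gradient terms. We show that the elementary inequality $a^2-b^2\le 2a(a-b)$, familiar from the one-dimensional analysis, does both jobs.

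| Step | Xie et al. (2025a) | Closed-form route (Kovalev, 2025) | This paper |
|---|---|---|---|
| Preconditioners increase | Self-duality of $\mathcal H$, then Löwner–Heinz | Order preservation of the projection, then Löwner–Heinz | Test with an eigenprojection |
| Gradient terms | Be-the-leader lemma | Be-the-leader lemma | Test with $H_t^{-1}$ |
| Passage to $G$ | Normalized minimizer, then an optimized mixture with $I/d$ | Remove $\epsilon$ from the trace of a square root, then compare with $G$ | Test with a fixed $H^{-1}$ |

*Table 1: What each route needs in order to reach the regret bound. All three entries of the last column are substitutions in identity (5).*

### 1.1 Main contributions

- We prove the regret bound of Xie et al. (2025a) at full strength: for every well-structured set, every $\eta,\epsilon>0$, and with their constants (Theorem 3.4). The entire proof is Appendix A. Its only nontrivial tools from linear algebra are the spectral theorem and Cauchy–Schwarz.
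- The same proof replaces the term $(D^2/(2\eta)+\eta)\,d\sqrt\epsilon$ by the smaller term $\sqrt\epsilon\,\|x_1-x^*\|_2^2/(2\eta)$.
- For completeness, we deduce their convergence rate for smooth stochastic problems, again with their constants (Theorem 3.6).

### 1.2 Notations

We write $\mathcal S^d$ for the real symmetric $d\times d$ matrices, $\mathcal S^d_+$ for the positive semidefinite ones, and $I$ for the identity. Put $\langle A,B\rangle=\operatorname{Tr}(A^\top B)$ and, for $A\succeq0$, $\|x\|_A^2=x^\top Ax$.

For a cone $\mathcal H\subseteq\mathcal S^d_+$, let $\mathcal H_{++}$ be its positive definite part. Any optimization involving $H^{-1}$ ranges over $\mathcal H_{++}$. Define $\|x\|_{\mathcal H}=\sup\{\|x\|_H: H\in\mathcal H,\ \operatorname{Tr}H\le1\}$. By scaling,

$$
x^\top Ax\le\|x\|_{\mathcal H}^2\operatorname{Tr}A\qquad\text{for all }A\in\mathcal H. \tag{1}
$$

For iterates $x_t$, gradients $g_t$ and a comparator $x^*$, put $\mathrm{Reg}_T=\sum_{t=1}^T\big(L_t(x_t)-L_t(x^*)\big)$ and

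$$
D=\max_{1\le t\le T}\|x_t-x^*\|_{\mathcal H},\qquad
G=\inf_{H\in\mathcal H_{++},\ \operatorname{Tr}H\le1}\Big(\sum_{t=1}^T\|g_t\|_{H^{-1}}^2\Big)^{1/2}. \tag{2}
$$

The quantity $G$ is the adaptive gradient norm of Xie et al. (2025a).

## 2 Background: Three Estimates with Separate Proofs

> **Algorithm 1: AdaReg** (Gupta et al., 2017)
>
> **Given:** $\epsilon,\eta>0$, a closed convex set $\mathcal X\subseteq\mathbb R^d$, a cone $\mathcal H$, a starting point $x_1$, and convex losses $L_1,\dots,L_T$.
>
> Set $M_0=\epsilon I$. For $t=1,\dots,T$:
>
> 1. Take a (sub)gradient $g_t$ of $L_t$ at $x_t$, and set $M_t=M_{t-1}+g_tg_t^\top$.
> 2. Let $H_t$ minimize $f_t(H)=\langle M_t,H^{-1}\rangle+\eta^2\operatorname{Tr}H$ over $\mathcal H_{++}$.
> 3. Let $x_{t+1}$ be the point of $\mathcal X$ nearest to $x_t-H_t^{-1}g_t$ in the norm $\|\cdot\|_{H_t}$.

Closedness of $\mathcal X$ serves only to make step 3 well defined. Throughout, we set

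$$
H_0=\frac{\sqrt\epsilon}{\eta}I,\qquad \Delta_t=H_t-H_{t-1},\qquad u_t=x_t-x^*.
$$

The analysis starts from the usual one-step inequality, which we rederive in Appendix A.3:

$$
2\big(L_t(x_t)-L_t(x^*)\big)\le\|u_t\|_{H_{t-1}}^2-\|u_{t+1}\|_{H_t}^2+u_t^\top\Delta_tu_t+\|g_t\|_{H_t^{-1}}^2. \tag{3}
$$

The first two terms on the right telescope. Three estimates remain:

- $\Delta_t\in\mathcal H$, so that (1) applies to the third term;
- a bound on the gradient terms $\|g_t\|^2_{H_t^{-1}}$;
- a comparison of $\operatorname{Tr}H_T$ with $G$.

Gupta et al. (2017) obtained the second estimate from the be-the-leader lemma of Kalai and Vempala (2005), and checked the first one case by case. Xie et al. (2025a) showed that the first can fail for general cones, and found an algebraic condition under which it holds. Their proof of this is separate from the bound on the gradient terms, which suggests the following question.

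**Question 1.** *Can a single computation give all three estimates?*

## 3 Direct Analysis of Well-Structured Preconditioners

Section 3.1 answers Question 1. Section 3.2 states the resulting bounds, and Section 3.3 discusses examples.

### 3.1 One identity and three test matrices

**Definition 3.1** (Xie et al., 2025a). The set $\mathcal H$ is *well-structured* if $\mathcal H=\mathcal K\cap\mathcal S^d_+$, where $\mathcal K$ is a linear space of $d\times d$ matrices that contains $I$ and is closed under multiplication.

Write $\mathcal V=\mathcal K\cap\mathcal S^d$. Perturbing $H_t^{-1}$ in a direction $Z\in\mathcal V$ gives the following form of the optimality condition. The proof is in Appendix A.1.

**Lemma 3.2.** *Let $\mathcal H$ be well-structured. The minimum in step 2 of Algorithm 1 is attained, and for all $Z\in\mathcal V$ and $0\le t\le T$,*

$$
\operatorname{Tr}(ZM_t)=\eta^2\operatorname{Tr}(ZH_t^2). \tag{4}
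$$

*Consequently, for $1\le t\le T$,*

$$
g_t^\top Zg_t=\eta^2\operatorname{Tr}\big(Z(H_t^2-H_{t-1}^2)\big). \tag{5}
$$

Expanding $H_{t-1}^2=(H_t-\Delta_t)^2$ in (5) and dropping a square gives

$$
0\le\|g_t\|_Z^2\le2\eta^2\operatorname{Tr}(ZH_t\Delta_t)\qquad\text{for all }Z\in\mathcal H. \tag{6}
$$

The test matrix can cancel either of the other two factors. An eigenprojection of $\Delta_t$ turns $\Delta_t$ into a scalar, which must then be nonnegative. The choice $Z=H_t^{-1}$ removes $H_t$ and bounds the gradient term. Finally, keeping $Z$ fixed makes (5) telescope. These three choices give the three parts of the next proposition, proved in Appendix A.2.

**Proposition 3.3.** *If $\mathcal H$ is well-structured, then for $1\le t\le T$:*

*(a)* $\Delta_t\in\mathcal H$;

*(b)* $\|g_t\|_{H_t^{-1}}^2\le2\eta^2\operatorname{Tr}\Delta_t$;

*(c)* $\eta\operatorname{Tr}(H_T-H_0)\le G$.

### 3.2 Regret bound and convergence rate

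By (a) and (b), the last two terms of (3) total at most $(D^2+2\eta^2)\operatorname{Tr}\Delta_t$. Now every term telescopes, and (c) gives the main theorem. The details are in Appendix A.3.

**Theorem 3.4.** *Let $\mathcal H$ be well-structured and let $L_1,\dots,L_T$ be convex. For every $x^*\in\mathcal X$, Algorithm 1 satisfies*

$$
\mathrm{Reg}_T\ \le\ \Big(\frac{D^2}{2\eta}+\eta\Big)G+\frac{\sqrt\epsilon}{2\eta}\|x_1-x^*\|_2^2\ \le\ \Big(\frac{D^2}{2\eta}+\eta\Big)\big(G+d\sqrt\epsilon\big).
$$

The outer inequality is Theorem 3.4 of Xie et al. (2025a).

**Corollary 3.5.** *Suppose also that $x_1\in\mathcal X$ and that $R=\sup_{x\in\mathcal X}\|x\|_{\mathcal H}$ is positive and finite. With $\eta=\sqrt2R$,*

$$
\mathrm{Reg}_T\le2\sqrt2R\big(G+d\sqrt\epsilon\big).
$$

This is immediate from $D\le2R$. The standard passage from regret to smooth optimization (Levy et al., 2018) then gives the following rate, proved in Appendix B.

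**Theorem 3.6.** *In the setting of Corollary 3.5, let $L_1,\dots,L_T$ be independent random convex losses. Suppose that, at each $x\in\mathcal X$, $L_t(x)$ has mean $L(x)$, and $\nabla L_t(x)$ has mean $\nabla L(x)$ and covariance at most $\Sigma$. Suppose that $0\preceq\nabla^2L\preceq H^*$ on $\mathbb R^d$ for some $H^*\in\mathcal H$, and that $L$ has a global minimizer $x^*\in\mathcal X$. Then $\bar x=\frac1T\sum_{t=1}^Tx_t$ satisfies*

$$
\mathbb E\big[L(\bar x)-L(x^*)\big]\le\frac{16R^2\operatorname{Tr}H^*}{T}+\frac{4\sqrt2R\sigma}{\sqrt T}+\frac{4\sqrt2Rd\sqrt\epsilon}{T},
$$

*where $\sigma^2=\inf\{\langle\Sigma,B^{-1}\rangle:B\in\mathcal H_{++},\ \operatorname{Tr}B\le1\}$.*

Choosing $H^*$ of least trace recovers Theorem 3.8 of Xie et al. (2025a).

### 3.3 Examples and scope

Taking $\mathcal K$ to be the scalar matrices, the diagonal matrices, all matrices, or $\mathbb R^{d_L\times d_L}\otimes I_{d_R}$ gives AdaGrad-Norm, diagonal AdaGrad, full-matrix AdaGrad and one-sided Shampoo, respectively. The corresponding norms are listed in Xie et al. (2025a, Table 1). For full-matrix AdaGrad we have $\|\cdot\|_{\mathcal H}=\|\cdot\|_2$, so the first bound of Theorem 3.4 reduces the $\epsilon$ term by a factor of at least $d$.

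**Remark 3.7.** The proof uses only that $\mathcal H=\mathcal V\cap\mathcal S^d_+$ for a linear space $\mathcal V\subseteq\mathcal S^d$ containing every polynomial in each of its elements. Since $AB+BA=(A+B)^2-A^2-B^2$, it suffices that $\mathcal V$ contains $I$ and is closed under squaring. No separate assumption that projection onto $\mathcal V$ preserves order, as in Kovalev (2025, 2026), is needed.

## 4 Comparison with Previous Proofs

**The original proof.** Identity (5) is not new: it occurs as an intermediate line in the proof of Proposition A.3 of Xie et al. (2025a). There it serves to prove $H_t^2\succeq H_{t-1}^2$. That step needs self-duality of $\mathcal H$, which they obtain from a limit of matrix powers. Operator monotonicity of the square root, a case of the Löwner–Heinz theorem, then removes the squares. The other two estimates are proved by different means. They use the regret theorem of Gupta et al., two further properties of the minimizer, and an optimized convex combination that separates $\epsilon$.

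**The closed-form route.** Kovalev (2025, Lemma 2) shows, in our notation, that $H_t=\eta^{-1}(\operatorname{proj}_{\mathcal V}M_t)^{1/2}$. Xie et al. (2025b) give the corresponding formula for well-structured sets. The formula yields monotonicity once both the projection and the square root are known to preserve order. Kovalev assumes the first property, so under Definition 3.1 it still requires a proof. The gradient terms are again handled by the be-the-leader lemma (his Lemma 1).

**What is removed.** Inequality (6) replaces the be-the-leader lemma. Once it has been written down for that purpose, monotonicity costs one more substitution. We never form a matrix square root or a projection onto $\mathcal V$, and we never prove $H_t^2\succeq H_{t-1}^2$ for consecutive rounds. The stabilizer $\epsilon$ needs no separate argument, because the sums telescope to $H_T-H_0$, whose trace we compare directly with $G$.

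## 5 Related Work

**Ingredients of the proof.** The scalar form of Proposition 3.3(b) underlies the classical analyses of adaptive step sizes (Auer et al., 2002; Streeter and McMahan, 2010). For full matrices, Duchi et al. (2011) derive it from concavity of the trace of the square root. Kwon (2025) uses Klein's inequality, and also applies Cauchy–Schwarz for the trace inner product, as we do in (c). Working in the variable $H^{-1}$ follows Gupta et al. (2017).

Testing against an eigenvector of $A-B$ is a textbook way to show that $A^2\succeq B^2$ implies $A\succeq B$ for positive definite matrices; see Bhatia (1997, Chapter V) for that theorem. Our proof of (a) adapts this device, using an eigenprojection so as to stay inside $\mathcal H$. The contribution here is the observation that (5) supplies all three estimates directly, with (a) and (b) coming from the same inequality.

**The stabilizer.** A Frobenius-norm stabilizer term similar to ours appears in the analysis of ASGO by An et al. (2025), where $\epsilon I$ is added after the square root is taken. Zhang et al. (2026) absorb the stabilizer for row-wise AdaGrad.

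**Other unified analyses.** Xie et al. (2025b) and Gratton and Toint (2026) treat nonconvex objectives. Jiang et al. (2026) and Kovalev (2026) obtain comparable regret bounds for different, projection-free algorithms. The lecture notes of Li (2026) give an exposition of well-structured preconditioners; the comparison in Section 4 does not cover those notes.

## 6 Conclusion and Future Works

The regret bound for well-structured preconditioners follows from one optimality identity, three substitutions and a telescoping sum. The algebraic hypothesis serves only to keep inverses and eigenprojections inside $\mathcal H$. It would be interesting to know whether approximate test matrices give useful bounds for cones that lack this property, such as banded matrices.

## References

- K. An, Y. Liu, R. Pan, Y. Ren, S. Ma, D. Goldfarb and T. Zhang (2025). ASGO: Adaptive structured gradient optimization. arXiv:2503.20762.
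- P. Auer, N. Cesa-Bianchi and C. Gentile (2002). Adaptive and self-confident on-line learning algorithms. *J. Comput. Syst. Sci.* 64, 48–75.
- R. Bhatia (1997). *Matrix Analysis*. Springer.
- J. Duchi, E. Hazan and Y. Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. *JMLR* 12, 2121–2159.
- S. Gratton and Ph. L. Toint (2026). A unified convergence theory for adaptive first-order methods in the nonconvex case, including AdaNorm, full and diagonal AdaGrad and Muon. arXiv:2604.17423.
- V. Gupta, T. Koren and Y. Singer (2017). A unified approach to adaptive regularization in online and stochastic optimization. arXiv:1706.06569.
- R. Jiang, Z. Mhammedi, M. Mohri and A. Mokhtari (2026). Adaptive matrix online learning through smoothing with guarantees for nonsmooth nonconvex optimization. arXiv:2602.08232.
- A. Kalai and S. Vempala (2005). Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71, 291–307.
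- D. Kovalev (2025). SGD with adaptive preconditioning: Unified analysis and momentum acceleration. arXiv:2506.23803.
- D. Kovalev (2026). Optimal projection-free adaptive SGD for matrix optimization. arXiv:2604.02505.
- J. Kwon (2025). A regret minimization approach to fixed-point iterations. arXiv:2509.21653.
- K. Y. Levy, A. Yurtsever and V. Cevher (2018). Online adaptive methods, universality and acceleration. *NeurIPS*.
- Z. Li (2026). Adaptive optimization and well-structured preconditioners. Lecture 10 of TTIC 31070, Convex Optimization.
- M. Streeter and H. B. McMahan (2010). Less regret via online conditioning. arXiv:1002.4862.
- S. Xie, T. Wang, S. Reddi, S. Kumar and Z. Li (2025a). Structured preconditioners in adaptive optimization: A unified analysis. arXiv:2503.10537.
- S. Xie, T. Wang, B. Wu and Z. Li (2025b). A tale of two geometries: Adaptive optimizers and non-Euclidean descent. arXiv:2511.20584.
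- W. Zhang, R. Yu and P. Zhao (2026). Matrix AdaGrad: Row-wise and column-wise adaptive subgradient methods. arXiv:2609.21815.

## A Proof for the Regret Bound

The linear space $\mathcal V$ contains every polynomial in each of its elements. So if $A\in\mathcal V$ has spectral decomposition $\sum_\lambda\lambda P_\lambda$ over its distinct eigenvalues, then

$$
P_\lambda=\prod_{\mu\ne\lambda}\frac{A-\mu I}{\lambda-\mu}\in\mathcal H,
\qquad\text{and, if }A\succ0,\qquad
A^{-1}=\sum_\lambda\lambda^{-1}P_\lambda\in\mathcal H_{++}. \tag{7}
$$

### A.1 The identity

*Proof of Lemma 3.2.* If $H\succ0$ has eigenvalues $\lambda_i$, then $f_t(H)\ge\sum_i(\epsilon/\lambda_i+\eta^2\lambda_i)$. Hence the sublevel sets of $f_t$ in $\mathcal H_{++}$ are compact, and a minimizer exists. Let $H_t$ be any minimizer.

Fix $Z\in\mathcal V$. For small $s$ of either sign, (7) shows that

$$
H(s)=(H_t^{-1}+sZ)^{-1}=H_t-sH_tZH_t+O(s^2)
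$$

lies in $\mathcal H_{++}$. Its objective value is

$$
f_t(H(s))=f_t(H_t)+s\big[\operatorname{Tr}(ZM_t)-\eta^2\operatorname{Tr}(ZH_t^2)\big]+O(s^2).
$$

By minimality the bracket vanishes, which is (4) for $t\ge1$. For $t=0$, (4) holds because $M_0=\eta^2H_0^2$. Subtracting consecutive instances gives (5). ∎

### A.2 The three estimates

*Proof of Proposition 3.3.* We have $H_t^2-H_{t-1}^2=H_t\Delta_t+\Delta_tH_t-\Delta_t^2$. For symmetric $Z$, transposition gives $\operatorname{Tr}(Z\Delta_tH_t)=\operatorname{Tr}(ZH_t\Delta_t)$. So for $Z\in\mathcal H$, identity (5) yields

$$
0\le\|g_t\|_Z^2=2\eta^2\operatorname{Tr}(ZH_t\Delta_t)-\eta^2\operatorname{Tr}(\Delta_tZ\Delta_t)\le2\eta^2\operatorname{Tr}(ZH_t\Delta_t),
$$

which is (6). Each test matrix below lies in $\mathcal H$ by (7).

**(a)** Let $\lambda$ be an eigenvalue of $\Delta_t\in\mathcal V$, with eigenprojection $P$. Taking $Z=P$ in (6) gives $0\le\lambda\operatorname{Tr}(PH_t)$. Since $H_t\succ0$, this trace is positive, so $\lambda\ge0$. Thus $\Delta_t\in\mathcal H$.

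**(b)** Take $Z=H_t^{-1}$ in (6).

**(c)** Let $C=H_T-H_0$. By (a), $C\succeq0$, so $H_T^2-H_0^2=C^2+(2\sqrt\epsilon/\eta)C\succeq C^2$. For any $H\in\mathcal H_{++}$ with $\operatorname{Tr}H\le1$, take $Z=H^{-1}$ in (5) and sum over $t$:

$$
\sum_{t=1}^T\|g_t\|_{H^{-1}}^2=\eta^2\operatorname{Tr}\big(H^{-1}(H_T^2-H_0^2)\big)\ge\eta^2\operatorname{Tr}(CH^{-1}C)\ge\eta^2(\operatorname{Tr}C)^2.
$$

The last step uses $(\operatorname{Tr}C)^2\le\operatorname{Tr}(CH^{-1}C)\operatorname{Tr}H$, which is Cauchy–Schwarz for $C$ and $H$ in the inner product $\operatorname{Tr}(X^\top H^{-1}Y)$. Taking square roots and the infimum over $H$ gives $G\ge\eta\operatorname{Tr}C$. ∎

### A.3 The telescoping sum

*Proof of Theorem 3.4.* Projection onto the convex set $\mathcal X$ in the norm $\|\cdot\|_{H_t}$ does not increase the distance, in that norm, to $x^*\in\mathcal X$. Hence

$$
\|u_{t+1}\|_{H_t}^2\le\|u_t-H_t^{-1}g_t\|_{H_t}^2=\|u_t\|_{H_{t-1}}^2+u_t^\top\Delta_tu_t-2g_t^\top u_t+\|g_t\|_{H_t^{-1}}^2.
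$$

Convexity gives $L_t(x_t)-L_t(x^*)\le g_t^\top u_t$, and (3) follows. By (1) and Proposition 3.3(a) and (b),

$$
2\big(L_t(x_t)-L_t(x^*)\big)\le\|u_t\|_{H_{t-1}}^2-\|u_{t+1}\|_{H_t}^2+(D^2+2\eta^2)\operatorname{Tr}\Delta_t.
$$

Sum over $t$ and apply Proposition 3.3(c):

$$
2\,\mathrm{Reg}_T\le\|u_1\|_{H_0}^2+(D^2+2\eta^2)\operatorname{Tr}(H_T-H_0)\le\frac{\sqrt\epsilon}{\eta}\|u_1\|_2^2+\frac{D^2+2\eta^2}{\eta}\,G.
$$

This is the first inequality of the theorem. The second follows from $\|u_1\|_2^2\le dD^2$, which is (1) with $A=I$. ∎

## B Proof for the Convergence Rate

*Proof of Theorem 3.6.* Put $c=2\sqrt2R$ and $\rho=\sum_{t=1}^T\mathbb E[L(x_t)-L(x^*)]$. The number $\rho$ is finite because $\mathcal X$ is bounded. It equals $\mathbb E\,\mathrm{Reg}_T$ because $L_t$ is independent of $x_t$.

Fix $s>0$ and $B\in\mathcal H_{++}$ with $\operatorname{Tr}B\le1$, and let $H=2H^*+sB\in\mathcal H_{++}$. Since $\nabla^2L\preceq H/2$, Taylor's theorem gives

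$$
L(x^*)\le L\big(x-2H^{-1}\nabla L(x)\big)\le L(x)-\|\nabla L(x)\|_{H^{-1}}^2.
$$

Split $g_t$ into its conditional mean $\nabla L(x_t)$ and the noise. Using $H^{-1}\preceq B^{-1}/s$ for the noise term,

$$
\mathbb E\sum_{t=1}^T\|g_t\|_{H^{-1}}^2\le\rho+\frac Ts\langle\Sigma,B^{-1}\rangle.
$$

Using $H/\operatorname{Tr}H$ in (2), followed by the AM–GM inequality, gives $2cG\le\sum_t\|g_t\|_{H^{-1}}^2+c^2\operatorname{Tr}H$. Corollary 3.5 therefore yields

$$
2\rho\le\rho+\frac Ts\langle\Sigma,B^{-1}\rangle+c^2\big(2\operatorname{Tr}H^*+s\big)+2cd\sqrt\epsilon.
$$

Subtract $\rho$ and take the infimum over $s$ and $B$:

$$
\rho\le2c^2\operatorname{Tr}H^*+2c\sigma\sqrt T+2cd\sqrt\epsilon.
$$

By convexity, $\mathbb E[L(\bar x)-L(x^*)]\le\rho/T$. Substituting $c=2\sqrt2R$ finishes the proof. ∎
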